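# Logarithmically More Pixel Boxes Match Optimal Closed-Loop Tracking When Detections Reveal the State

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective detection tracks a person by applying a detector to only $k$ pixel boxes per frame. Its existing guarantees concern a single frame. We give guarantees against the optimal closed-loop policy over $T$ frames, for any Markov motion model. Suppose the detector may miss the person, raises no false alarms, and reveals the state when it fires. Our algorithm, *GapMax*, uses $O(k\log T/\varepsilon)$ boxes per frame and comes within $\varepsilon$ per frame of every $k$-box policy, simultaneously for all prediction tasks with rewards in $[0,1]$. It needs only a simulator. Its running time is polynomial in $k$, $T$, $1/\varepsilon$ and the overlap of the boxes, and independent of the numbers of boxes and states. When boxes may overlap, the factor $\log T$ is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Frame-by-frame rules such as PartiMax need a factor $\Omega(T)$ in the worst case. For explicit finite models, we extend the guarantee in quasi-polynomial time to noisy detectors with false alarms, provided a true detection reveals the state with constant probability.

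## 1 INTRODUCTION

A tracker working on very large images cannot run its detector everywhere. Satsangi et al. [2017] therefore proposed *selective detection*, in which only $k$ of the $n$ pixel boxes are examined in each frame. Their algorithm, PartiMax, chooses boxes that cover many particles of the current belief, and they compare its coverage with that of the best $k$ boxes in the same frame.

However, a tracker is judged over a whole trajectory, and the boxes it examines now determine what it knows later. An unlikely box can be essential if a person missed there is never found again. The proper benchmark is thus the optimal policy of a partially observable Markov decision process (POMDP), which is intractable in general.

In this paper, we show that logarithmically more boxes suffice to reach this benchmark efficiently. We consider one person whose motion is Markov and unaffected by the tracker. For most results the detector is *clean*: it may miss the person, but it raises no false alarms and a detection reveals the state.

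We first replace coverage by a different utility, the expected time until the person is next detected. If no $k$ further boxes per frame can reduce this time by more than a small fraction, then the tracker is nearly as good as every $k$-box policy (Theorem 1). No value function is needed.

We then propose *GapMax*, which meets this condition by greedy maximization on simulated trajectories. With a clean detector, it loses at most $\varepsilon$ per frame using $O(k\log T/\varepsilon)$ boxes, at a cost independent of the numbers of boxes and states (Theorem 2). For explicit finite models we prove two further results. A quasi-polynomial algorithm handles false alarms and noisy reports, as long as true detections reveal the state with constant probability (Theorem 3). If the detector is clean and the objective is the fraction of frames with a detection, then $(1+O(k^{-1/2}))\,k\ln(4T/\varepsilon)$ boxes suffice (Theorem 4).

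Finally, we prove three worst-case lower bounds. With $(1-\gamma)k\ln T$ possibly overlapping boxes, it is NP-hard to retain any constant fraction of the optimal performance (Theorem 5). Every frame-by-frame rule needs $\Omega(kT)$ boxes (Theorem 6). If detections always conceal one bit of the state, then under the randomized exponential time hypothesis no polynomial-time planner succeeds with polylogarithmically more boxes (Theorem 7).

## 2 RELATED WORK

Guarantees for greedy sensor selection usually compare with the best single selection [Nemhauser et al., 1978; Satsangi et al., 2017] or the best open-loop schedule [Williams et al., 2007]. Closed-loop guarantees are known under adaptive submodularity [Golovin and Krause, 2011] or submodularity of the value function [Satsangi et al., 2015]. We assume neither. The closest result in form is that of Krause et al. [2008], who use logarithmically more sensors to match an optimal robust placement in a static problem.

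Atia et al. [2011] study tracking POMDPs, including ones in which an active sensor reveals the target's location, and develop approximate policies. Submodularity has also been used to plan the first detection of a moving target [Hollinger et al., 2009]. Our contribution is to show that planning only for the next detection controls the loss against the optimal policy over all later frames.

For general Markov decision processes, planning at a cost independent of the number of states takes time exponential in the horizon [Kearns et al., 2002]. Quasi-polynomial planners exist for observable POMDPs [Golowich et al., 2023] and decodable POMDPs [Dobson et al., 2026]. Asadi et al. [2026] approximate the long-run value of revealing POMDPs in exponential time. In selective detection, by contrast, all states outside the selected boxes look alike, and the person may go unseen indefinitely.

Our proofs borrow the locally greedy argument of Fisher et al. [1978] (Lemma 1) and sample compression [Littlestone and Warmuth, 1986] (Lemma 2). Theorem 4 uses a performance difference identity [Kakade and Langford, 2002] and a random process resembling continuous greedy [Calinescu et al., 2011].

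## 3 BACKGROUND

### 3.1 BASIC SETUP

Frames are numbered $u=0,\dots,T$, with $T\ge2$. The person's state $X_u$ is a Markov chain on a standard Borel space, not necessarily time-homogeneous. We take $X_0$ to be known. This includes an unknown initial position, since $X_0$ can be a dummy state from which $X_1$ is drawn according to the prior.

Let $\mathcal X$ be a countable set of pixel boxes. In frame $u$, a set $H_u\subseteq\mathcal X$ of *responding* boxes is drawn given $X_u$, independently across frames. Typically $H_u$ consists of the boxes that contain the person, minus those in which the detector misses. We assume $|H_u|\le t$, as holds for a tile coding with $t$ tilings.

A box $i\notin H_u$ outputs a background value $Y^\circ_{u,i}$. Background values are mutually independent and independent of everything else. A box $i\in H_u$ outputs a value whose law depends on $(i,X_u)$, independently across boxes and frames given $(X,H)$. With probability at least $p>0$, this value is *conclusive*: it is a report of $X_u$ that cannot arise otherwise. All other outputs lie in a finite set.

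The detector is *clean* if $p=1$ and the background output is always silence. A clean detector can have arbitrary miss probabilities, since these are part of the law of $H_u$.

A *simulator* samples $(X_{u+1},H_{u+1})$ given $(u,X_u)$. We count a simulator call or a comparison of box names as one operation. An *explicit* model lists, for every frame, the finitely many boxes, outputs and values of $(X_u,H_u)$, together with all their probabilities.

### 3.2 POLICIES AND OBJECTIVES

A *$k$-policy* selects a set $A_u$ of at most $k$ boxes in each frame, using the outputs of its earlier selections and private randomness. We consider two kinds of objective $J$.

The *hit rate* is the expected fraction of frames $1,\dots,T$ with $A_u\cap H_u\ne\emptyset$. It is the closed-loop counterpart of coverage.

A *prediction task* has a finite set of predictions and rewards $R_u(x,a)\in[0,1]$. Its value is $\frac1T\sum_{u=1}^T\mathbb E R_u(X_u,a_u)$, where $a_u$ is the Bayes-optimal prediction given the policy's observations through frame $u$.

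A policy $\pi$ *$\varepsilon$-dominates* the $k$-policies if $J(\pi)\ge J(\pi^*)-\varepsilon$ for every $k$-policy $\pi^*$ and every objective of either kind. Throughout, $0<\varepsilon<1$.

## 4 REACQUISITION TIME UTILITY FUNCTION

A *restarting policy* begins a new *search* at frame $0$ and at every frame $s<T$ in which it receives a conclusive output. A search $\sigma$ is a policy for the frames after $s$, chosen using only $(s,X_s)$ and fresh randomness. Let $\tau$ be the frame of its first conclusive output, with $\tau=T+1$ if there is none. The *reacquisition time* is

$$W(\sigma)=\mathbb E[\tau-s]\in[1,T+1].$$

A *challenger* to $\sigma$ names at most $k$ boxes in each frame $u>s$. It may use private randomness, the selections of $\sigma$ through frame $u$, and the outputs that $\sigma$ received before frame $u$. It receives no outputs of its own. A box named in frame $u$ *escapes* if it lies in $H_u\setminus A_u$, where $A_u$ is the selection of $\sigma$. Let $e$ be the frame of the first escape, or $\infty$ if there is none. The *exposure* of $\sigma$ is

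$$\xi(\sigma)=\sup_{\text{challengers}}\mathbb E(\tau-e)_+\le T.$$

We call $\sigma$ *$\delta$-stable* if $\xi(\sigma)\le\delta W(\sigma)$.

**Theorem 1.** *For every restarting policy $\pi$, every $k$-policy $\pi^*$ and every objective $J$,*

$$J(\pi^*)-J(\pi)\le\frac1T\,\mathbb E\sum_{\text{searches }\sigma\text{ of }\pi}\xi(\sigma).\tag{1}$$

*In particular, if from every $(s,x)$ the chosen search is $\delta$-stable with probability at least $1-\zeta$, then $\pi$ $(2\delta+\zeta T)$-dominates the $k$-policies.*

*Proof.* Run both policies on the same trajectory and outputs, with independent private randomness. Consider a search $\sigma$ begun at frame $s$. Condition on $\sigma$, on everything that happened through frame $s$, and on the random seed of $\pi^*$. The future is then the model started from $(s,X_s)$.

Define a *shadow* of $\pi^*$, which starts from the true history of $\pi^*$ at frame $s$. When it selects a box that $\sigma$ also selects, it receives the true output. For any other box it receives the background value $Y^\circ_{u,i}$. The search never reads these background values, so they can be replaced by private noise without changing the joint law of the trajectory, the search and the shadow. Hence the shadow is a challenger. Let $e$ be its first escape.

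In a frame without an escape, each box of the shadow is either selected by $\sigma$ or not responding, so the shadow receives the true outputs. By induction, the shadow and $\pi^*$ have the same history through every frame $u<e$.

Now fix a prediction task and a frame $u$ with $s<u\le T$. Let $a_u$, $a_u^*$ and $\tilde a_u$ be the predictions of $\pi$, $\pi^*$ and the shadow. On impossible histories, the shadow may act arbitrarily. Then

$$R_u(X_u,a_u^*)\le R_u(X_u,\tilde a_u)+\mathbf 1\{e\le u\}.$$

Given the history of $\sigma$ through frame $u$, the prediction $\tilde a_u$ is independent of $X_u$. By the Markov property, the conditional law of $X_u$ is the belief of $\pi$. This history also determines whether $u<\tau$. Since $a_u$ is Bayes-optimal,

$$\mathbb E[R_u(X_u,\tilde a_u);\,u<\tau]\le\mathbb E[R_u(X_u,a_u);\,u<\tau].$$

If $\tau\le T$, then $\pi$ knows the state in frame $\tau$ and loses nothing there. Its expected loss during the search is therefore at most

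$$\sum_u\Pr(e\le u<\tau)=\mathbb E(\tau-e)_+\le\xi(\sigma).$$

The same bound holds for the hit rate, because a frame in which $\pi^*$ hits and $\pi$ does not must satisfy $e\le u<\tau$. Summing over searches gives (1).

There are at most $T$ searches, and their lengths $\tau-s$ sum to at most $T+1\le 2T$. Under the last hypothesis, the expected sum in (1) is thus at most $2\delta T+\zeta T^2$. ∎

The theorem allows the optimal policy to exploit an escape perfectly. Its advantage nevertheless ends at our next conclusive output, so we only have to plan that far.

## 5 GAPMAX

With a clean detector, a search observes only silence until it ends. We can therefore use a *plan* $A=(A_{s+1},\dots,A_T)$, a fixed sequence of selections. Let $\tau_A$ be the first frame with $A_u\cap H_u\neq\emptyset$, or $T+1$ if there is none. A *$k$-plan* has at most $k$ boxes per frame. Given its randomness, a challenger follows a $k$-plan until $\tau_A$, so

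$$\xi(A)=\sup_{k\text{-plans }C}\mathbb E(\tau_A-\tau_C)_+.\tag{2}$$

Like PartiMax, GapMax selects boxes that cover particles. Here, however, a particle is a whole future trajectory, and its weight is the time for which it would otherwise stay undetected. The tracker calls Algorithm 1 at frame $0$ and after every detection.

**Algorithm 1** $\mathtt{GapMax}(s,x,k,\alpha,m)$

1. Simulate $m$ independent particles $(H^l_{s+1},\dots,H^l_T)$ from $X_s=x$.
2. Let $A$ be the empty plan, and set $\tau_l\gets T+1$ for all $l$.
3. Begin a round: set $A^{\rm old}\gets A$ and $w\gets\sum_l(\tau_l-s)$.
4. For $u=s+1,\dots,T$, repeat the following $k$ times.
   - Find a box $i$ maximizing the gain $\sum_l(\tau_l-u)_+\mathbf 1\{i\in H_u^l\}$.
   - If its gain is positive, add $i$ to $A_u$ and set $\tau_l\gets\min(\tau_l,u)$ for all $l$ with $i\in H^l_u$.
5. If $\sum_l(\tau_l-s)\ge(1-\alpha)w$, return $A^{\rm old}$. Otherwise go to step 3.

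At most $mt$ boxes have positive gain in a frame. We maintain their gains as in PartiMax, subtracting a particle's weight from its boxes when it becomes covered. With a search tree, a round takes $O(Tmt\log(mt+1))$ operations.

## 6 ANALYSIS

### 6.1 GREEDY ROUNDS

We first show that one greedy round finds half of the exposure. Fix a search $\sigma$ and a challenger that names boxes one at a time. Index its picks by $(u,a)$, where $u$ is the frame and $1\le a\le k$. Let $E_{u,a}$ be the event that no earlier pick escapes, and define

$$\Delta_{u,a}(i)=\mathbb E\big[(\tau-u)_+\mathbf 1\{E_{u,a},\ i\in H_u\setminus A_u\}\,\big|\,\mathcal G_{u,a}\big].\tag{3}$$

Here $\mathcal G_{u,a}$ consists of the earlier picks and the history of $\sigma$ available to a challenger in frame $u$. The challenger is *$\eta$-greedy* if each pick $i_{u,a}$ satisfies $\mathbb E\Delta_{u,a}(i_{u,a})\ge\mathbb E\max_i\Delta_{u,a}(i)-\eta$.

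**Lemma 1.** *If $e$ is the first escape of an $\eta$-greedy challenger, then $\xi(\sigma)\le2\,\mathbb E(\tau-e)_++kT\eta$. This holds for any law of $(X,H)$, Markov or not.*

*Proof.* Let another challenger have picks $i^*_{u,a}$ and first escape $e^*$. Considering the cases $e\le e^*$ and $e>e^*$ separately gives

$$(\tau-e^*)_+\le(\tau-e)_++\sum_{u,a}(\tau-u)_+\mathbf 1\{E_{u,a},\ i^*_{u,a}\in H_u\setminus A_u\}.$$

Both challengers use only the history of $\sigma$ and private randomness. Hence the $(u,a)$ term has expectation $\mathbb E\Delta_{u,a}(i^*_{u,a})\le\mathbb E\Delta_{u,a}(i_{u,a})+\eta$. Only the first escaping pick contributes to (3), so $\sum_{u,a}\mathbb E\Delta_{u,a}(i_{u,a})=\mathbb E(\tau-e)_+$. ∎

### 6.2 CLEAN DETECTORS

Next we show that GapMax does not overfit its particles, even if there are infinitely many boxes.

**Lemma 2.** *Let the detector be clean, let $\alpha\le1/3$, and put $K=\lfloor k\ln(T+1)/\alpha\rfloor$. GapMax returns a $K$-plan. For a suitable*

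$$m=O\!\left(\frac{KT^2}{\alpha}\log\frac{ktT}{\alpha\zeta}\right),$$

*this plan is $13\alpha$-stable with probability at least $1-\zeta$.*

*Proof.* The average of $\tau_l-s$ lies in $[1,T+1]$, and every round but the last multiplies it by less than $1-\alpha$. The returned plan $A$ therefore comes from at most $\ln(T+1)/\alpha$ rounds.

Under the uniform distribution on the particles, the last round is a $0$-greedy challenger to $A$. Lemma 1 and the stopping rule give, for every $k$-plan $C$,

$$\sum_l(\tau^l_A-\tau^l_C)_+\le2\alpha\sum_l(\tau^l_A-s).\tag{4}$$

Call a pair $(u,i)$ *heavy* if $\Pr(i\in H_u)\ge\alpha/(kT^2)$. Since $|H_u|\le t$, there are at most $D=tkT^3/\alpha$ heavy pairs. Deleting all other pairs from $C$ changes $\mathbb E(\tau_A-\tau_C)_+$ by at most $kT\cdot T\cdot\alpha/(kT^2)=\alpha\le\alpha W(A)$. By (2), it suffices to prove

$$\mathbb E(\tau_A-\tau_C)_+\le12\alpha W(A)\tag{5}$$

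for the $k$-plans made of heavy pairs. There are at most $(D+1)^{kT}$ such plans.

Every box in $A$ occurs in a particle. Thus $A$ can be described by at most $KT$ triples, each giving a particle, a frame, and a position in that particle's responding set. There are at most $(mTt+1)^{KT}$ descriptions.

Fix a description and a heavy plan $C$, and condition on the particles named in the description. This determines a plan $A$, and the other $m'$ particles remain independent. If $m\ge2KT(T+1)$, then $m'\ge m/2\ge KT(T+1)$.

Suppose (5) fails for this pair of plans. The variables in (4) lie in $[0,T+1]$, and $W(A)\ge1$. By the multiplicative Chernoff bounds, except with probability $2\exp(-\alpha m/(2T+2))$, the unnamed particles satisfy

$$\sum(\tau_A^l-\tau_C^l)_+>6\alpha m'W(A),\qquad\sum(\tau_A^l-s)\le2m'W(A).$$

The named particles add a nonnegative amount to the first sum and at most $KT(T+1)\le m'W(A)$ to the second. Then (4) fails, so this plan is not returned. The total failure probability is at most

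$$2(mTt+1)^{KT}(D+1)^{kT}\exp\!\big(-\alpha m/(2T+2)\big),$$

which is at most $\zeta$ for the stated $m$. ∎

**Theorem 2.** *For any Markov motion model and any clean detector, the GapMax tracker $\varepsilon$-dominates the $k$-policies using at most $52k\ln(T+1)/\varepsilon$ boxes per frame. Each search is computed from a simulator with $\tilde O(kT^2/\varepsilon^2)$ particles and $\tilde O(tkT^3/\varepsilon^3)$ operations, where $\tilde O$ hides powers of $\log(ktT/\varepsilon)$.*

*Proof.* Apply Lemma 2 with $\alpha=\varepsilon/52$ and $\zeta=\varepsilon/(2T)$, and then Theorem 1. There are $O(\log T/\varepsilon)$ rounds, each with the cost given in Section 5. ∎

Neither the numbers of boxes and states nor any mixing time appears in these bounds. The selected boxes also do not depend on the task. In a finite image, we can remove the dependence on the horizon instead.

**Corollary 1.** *Suppose the detector is clean, there are $n\ge k$ boxes, and $\Pr(H_u\ne\emptyset\mid X_u)\ge\beta>0$ always. Put $\lambda=\beta k/n$ and $L=\lceil\lambda^{-1}\ln(52/(\varepsilon\lambda))\rceil$. One policy, using $O(k\log L/\varepsilon)$ boxes and $\mathrm{poly}(k,t,L,1/\varepsilon)$ operations per frame, $\varepsilon$-dominates the $k$-policies at every horizon $T\ge L$.*

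*Proof.* Each search selects $k$ uniformly random boxes per frame, drawing those for its first $L$ frames in advance. Starting from this plan instead of the empty one, run GapMax on these $L$ frames with $\alpha=\varepsilon/52$ and $\zeta=\alpha/L$. The initial plan is independent of the particles, so the proof of Lemma 2 applies with $L$ in place of $T$.

Let $\tau$ be the untruncated detection time and $\tau'=\min(\tau,s+L+1)$. The random boxes detect with probability at least $\lambda$ per frame, so $\mathbb E[\tau-\tau']\le(1-\lambda)^L/\lambda\le\alpha$. The expected exposure is therefore at most

$$13\alpha\,\mathbb E[\tau'-s]+\zeta L+\alpha\le15\alpha\,\mathbb E[\tau'-s].$$

The lengths $\tau'-s$ of the searches begun before $T$ sum to at most $T+L\le2T$. Now apply (1). ∎

### 6.3 NOISY DETECTORS

When outputs can be inconclusive, the optimal policy may react to weak evidence, and our searches must do the same.

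**Theorem 3.** *For an explicit model of size $M$ with $n$ boxes and any $p>0$, there is a policy that $\varepsilon$-dominates the $k$-policies using at most $20k\ln(T+1)/(p\varepsilon)$ boxes per frame. It runs in time*

$$\mathrm{poly}(M)\cdot\left(\frac{kT\log(2n)}{p\varepsilon}\right)^{O(\log T/(p\varepsilon))}.$$

*Proof.* Put $\alpha=\varepsilon/20$ and $\eta=\alpha/(kT)$, and fix a starting point $(s,x)$. Let $\sigma_0$ select nothing. Let $\sigma_{j+1}$ run $\sigma_j$ unchanged and also select the boxes of an $\eta$-greedy challenger to $\sigma_j$. The embedded copy of $\sigma_j$ sees only its own outputs.

To implement a pick, sample $(X,H)$ given the history of $\sigma_j$ by the forward–backward algorithm, and simulate the rest of $\sigma_j$. This gives an unbiased estimate of (3), lying in $[0,T]$, for all boxes at once. By Hoeffding's inequality, maximizing the average of $O(T^2\log(2n)/\eta^2)$ such estimates is $\eta$-greedy. A run of $\sigma_{j+1}$ thus needs $\mathrm{poly}(k,T,\log(2n),1/\varepsilon)$ runs of $\sigma_j$.

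Write $\tau_j$ for the end of $\sigma_j$, $W_j=W(\sigma_j)$, and $g_j=\mathbb E(\tau_j-e_j)_+$, where $e_j$ is the challenger's first escape. Neither $\sigma_j$ nor the challenger reads the output of the first escaping box. Given their runs and $(X,H)$, this output is conclusive with probability at least $p$. Hence

$$W_{j+1}\le W_j-pg_j.$$

Estimate the $W_j$ by simulation, and use the first $j$ with $\hat W_{j+1}\ge(1-p\alpha)\hat W_j$. The estimates lie in $[1,T+1]$, so $j\le\ln(T+1)/(p\alpha)$. Polynomially many runs make all estimates accurate to $p\alpha/4$, except with probability $\varepsilon/(2T)$. When they are accurate,

$$pg_j\le W_j-W_{j+1}\le p\alpha\hat W_j+p\alpha/2\le2p\alpha W_j.$$

Lemma 1 then gives $\xi(\sigma_j)\le4\alpha W_j+\alpha\le5\alpha W_j$, and Theorem 1 gives the guarantee. The search $\sigma_j$ uses at most $jk$ boxes per frame, and the recursion has depth at most $j+1$. ∎

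### 6.4 THE EXACT CONSTANT

For the hit rate in an explicit model, dynamic programming improves both the leading constant and the dependence on $\varepsilon$.

**Theorem 4.** *For an explicit model with a clean detector, a randomized algorithm computes, with high probability, a policy whose hit rate is at least that of the best $k$-policy minus $\varepsilon$. The policy uses at most*

$$K=(1+3/\sqrt k)\,\lceil k\ln(4T/\varepsilon)\rceil$$

*boxes per frame. The running time is polynomial in the model size, $k$ and $\log(1/\varepsilon)$.*

*Proof.* A *rule* $D$ is a set of triples $(u,i,y)$. In frame $u$, it selects the boxes that occur in its triples for that frame. It stops at the first frame $\tau_D=u$ such that $(u,i,X_u)\in D$ for some $i\in H_u$, with $\tau_D=T+1$ if there is none.

Starting from $V_T=0$ and working backwards, we construct numbers $V_s(x)\in[0,T-s]$ and rules $D_{s,x}$ with at most $K$ boxes per frame. Write $G(u)=1+V_u(X_u)$ for $u\le T$ and $G(T+1)=0$. With expectations taken from $X_s=x$, we require

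$$v^*:=\max_{k\text{-plans }C}\mathbb EG(\tau_C)\ \le\ V_s(x)\ \le\ \mathbb EG(\tau_{D_{s,x}})+\varepsilon.\tag{6}$$

Between detections, any $k$-policy follows a $k$-plan. By the left inequality and induction, it expects at most $V_0(X_0)$ hits. By the right inequality, following the rules and restarting at each stop gives at least $V_0(X_0)-\varepsilon T$ expected hits. So it suffices to achieve (6).

Fix $(s,x)$ and assume (6) at all later frames. For a rule $D$, let $v(D)=\mathbb EG(\tau_D)$. Let $h_u(y)$ be the corresponding value of the part of $D$ after frame $u$, started from $X_u=y$. Define

$$a(u,i)=\mathbb E\big[(G(u)-h_u(X_u))_+;\ i\in H_u,\ \tau_D>u\big].$$

Adding all triples $(u,i,y)$ with $1+V_u(y)>h_u(y)$ uses at most one more box and raises $v(D)$ by exactly $a(u,i)$. All these quantities are computable by forward and backward recursions.

For every $k$-plan $C$,

$$\mathbb EG(\tau_C)\le\mathbb EG(\min(\tau_C,\tau_D))\le v(D)+\sum_u\sum_{i\in C_u}a(u,i).\tag{7}$$

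For the first inequality, consider the event $\tau_D=u<\tau_C$. The rest of $C$ is a $k$-plan, so by (6) its conditional value is at most $V_u(X_u)\le G(u)$. For the second, the middle term minus $v(D)$ equals $\sum_u\mathbb E[G(u)-h_u(X_u);\ \tau_C=u<\tau_D]$.

Let $\Gamma=(v^*-v(D))_+$ and $a_u=\max_i a(u,i)$, with $a_u=0$ for $u\le s$. By (7), $\sum_u\min(a_u,\Gamma)\ge\Gamma/k$. Thus, choosing $u$ uniformly from $\{1,\dots,T\}$ and adding the best box for that frame multiplies $\Gamma$ by at most $1-1/(kT)$ in expectation.

Start from the empty rule and take $\mu T$ such steps, where $\mu=\lceil k\ln(4T/\varepsilon)\rceil$. Then $\mathbb E\Gamma\le\varepsilon/4$, so $\Pr(\Gamma>\varepsilon)\le1/4$. Each frame is chosen a binomial number of times with mean $\mu$. By the Chernoff bound, this number exceeds $K$ with probability at most $e^{-9\mu/(5k)}\le1/(4T)$. With probability at least $1/2$, the rule therefore respects the budget and has $\Gamma\le\varepsilon$.

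Repeat logarithmically many times and keep the best rule $D_{s,x}$ within the budget. Setting $V_s(x)=\min\{T-s,\,v(D_{s,x})+\varepsilon\}$ gives (6). A union bound over $(s,x)$ completes the proof. ∎

Inequality (7) takes the place of submodularity. It holds because an earlier detection leaves the tracker free to continue any $k$-plan.

## 7 LOWER BOUNDS

We first show that, as $k$ grows, the leading constant in Theorem 4 is optimal. We use the theorem of Dinur and Steurer [2014]: for every $c<1$, it is NP-hard to approximate set cover on $N$ elements within $c\ln N$.

**Theorem 5.** *Fix $\gamma\in(0,1)$. Consider explicit models with a clean detector and overlapping boxes in which some $k$-policy has hit rate $1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time tracker attains hit rate $T^{-\gamma/3}$ with $(1-\gamma)k\ln T$ boxes per frame on all such models with sufficiently large $k$ and $T$.*

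*Proof.* Take sets $S_1,S_2,\dots$ over $N$ elements, with a smallest cover of size $k$. We may try every $k$, and covers of bounded size can be found by enumeration. Put $T=\lceil N^{1+\gamma}\rceil$, $K=\lfloor(1-\gamma)k\ln T\rfloor$ and $Q=KT^2$.

A state $(z,a,z')$ consists of a current zone $z\in[Q]$, an element $a$, and a next zone $z'$. Its successor is $(z',a',z'')$, with $a'$ and $z''$ uniform and independent. Box $(z,j)$ responds exactly when the current zone is $z$ and $a\in S_j$. Each detection reveals the next zone, so selecting a smallest cover in that zone gives hit rate $1$.

Run a tracker with $K$ boxes, and let $q$ be the probability that it ever selects a cover in some zone. Until it does, it misses with probability at least $1/N$ per frame. It therefore expects at most $N$ hits before its first miss or cover. After a miss, the next zone is uniform given its observations, so the probability of ever hitting again is at most $TK/Q=1/T$. In total it expects at most $N+1+qT$ hits.

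For large $N$, a hit rate of $T^{-\gamma/3}$ thus implies $q\ge1/T$. Polynomially many simulated runs then find a cover of size at most $K\le(1-\gamma^2/2)k\ln N$ with high probability. ∎

Next we show that planning far ahead is necessary. A selection rule has *lookahead $h$* if its choice in frame $u$ uses only its own history and the model for frames up to $u+h$. PartiMax, greedy coverage and one-step information gain all have $h=0$.

**Theorem 6.** *Let $K\ge k$, and let $T$ be a multiple of $2(h+1)$. For every rule with lookahead $h$ and $K$ boxes per frame, there is a model with a clean detector and disjoint boxes in which some $k$-policy has hit rate at least $1/2$, while the rule has hit rate at most $9(h+1)K/(kT)$.*

*Proof.* There are $Q=KT^2$ zones, each with one hub box and $2K$ door boxes. Time is divided into phases of $2(h+1)$ frames. In each phase, $k$ of the door numbers are *critical*.

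In the first frame of a phase, the person is at a uniform door of the current zone, and the state also contains a fresh uniform zone $z'$. No box responds in the next $h$ frames. The person spends the last $h+1$ frames at a hub: that of $z'$ if the door was critical, and that of the current zone otherwise. A policy that watches the critical doors always knows the zone, and so hits in every hub frame.

Choose the critical sets uniformly and independently. When the rule selects doors, the critical set of that phase lies beyond its lookahead. In each phase, the person therefore passes an unselected critical door with conditional probability at least $\frac12\cdot\frac k{2K}$. The expected number of phases up to and including the first such event is at most $4K/k$.

After this event, every zone visited is uniform and independent of the selections the rule would make under continued silence. The probability of another hit is at most $TK/Q=1/T$. The expected number of hits is thus at most $8(h+1)K/k+1\le9(h+1)K/k$. Some fixed choice of critical sets satisfies the same bound. ∎

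For a clean detector, this order is exact for greedy maximization of coverage on the exact belief. After $K$ greedy picks, every box satisfies $\Pr(i\in H_u,\tau>u)\le\Pr(\tau=u)/K$. Hence $\xi\le kT/K$, and Theorem 1 bounds the loss by $2kT/K$. For fixed $\varepsilon<1/2$, greedy coverage thus needs $\Theta(kT)$ boxes in the worst case, whereas GapMax needs $O(k\log T)$.

Finally, we show that conclusive outputs cannot simply be dropped. Manurangsi [2017] proved the following under the exponential time hypothesis (ETH), for an absolute constant $c_0$. No polynomial-time algorithm distinguishes $N$-vertex graphs with a $k$-clique from those in which every $k$ vertices span at most $\rho\binom k2$ edges, where $\rho=N^{-1/(\log\log N)^{c_0}}$. Under randomized ETH, the same reduction excludes randomized algorithms.

**Theorem 7.** *Consider explicit models with disjoint boxes and no false alarms, in which a detection reveals the state except for one bit. Under randomized ETH, for every constant $c\ge0$, no polynomial-time tracker with $k(\ln T)^c$ boxes per frame always predicts this bit with average accuracy within $1/4$ of the best $k$-policy.*

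*Proof.* Take such a graph, with $M\ge\binom k2\ge1$ edges. Put $\delta=N^{-3}$, $q=\delta\binom k2/M$, $R=\lceil10/q\rceil$ and $T=2R$. A uniform bit $b$ is drawn in frame $1$ and never changes.

There are $R$ phases of two frames, and each phase draws a uniform edge $f$. In the first frame, with probability $1-b\delta$, the person is in the box of a uniform endpoint of $f$. Otherwise the person is in no box. In the second frame the state is $(f,b)$, and one fixed box responds and reports $f$.

Suppose there is a $k$-clique. Watch it in first frames, and watch the fixed box in second frames. Seeing a clique edge without having detected either endpoint proves that $b=1$. When $b=1$, this happens with probability $q$ per phase. The average error is therefore at most $1/(2qR)\le1/20$.

In the other case, any $K\ge k$ vertices span at most $\rho\binom K2$ edges, by averaging over $k$-subsets. Give the tracker $f$ for free, and compare the outputs of one phase under $b=0$ and $b=1$. Given $f$, their Hellinger affinity is:

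- $\sqrt{1-\delta}\ge1-\delta$ if both endpoints are selected;
- $(\sqrt{1-\delta}+\sqrt{1+\delta})/2\ge1-\delta^2$ if one is selected;
- $1$ if neither is selected.

The resulting lower bound for a phase holds for every selection, so it multiplies over adaptive phases. The full histories have affinity at least

$$1-R\left(\delta\rho\binom K2\Big/M+\delta^2\right)\ge1-22\rho(K/k)^2-11/N.$$

Since $T$ is polynomial in $N$, this is $1-o(1)$ for $K\le k(\ln T)^c$. Every such tracker then has accuracy $1/2+o(1)$.

A tracker as in the statement would have accuracy at least $0.7$ in the clique case. Simulating it would distinguish the two cases. ∎

## 8 CONCLUSIONS & FUTURE WORK

When detections are clean, a tracker can compete with the optimal closed-loop policy by greedily shortening the time to its next detection. This takes logarithmically more boxes, and its computational cost does not depend on the numbers of boxes or states. In the worst case, the logarithmic factor is necessary for efficient algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$, while frame-by-frame selection needs a factor linear in the horizon.

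These results are theoretical, and we have not evaluated GapMax on data. They do not cover detectors that never reveal the full state, such as the noisy position detector in the experiments of Satsangi et al. [2017]. Theorem 7 indicates that a guarantee there must use further structure. It also remains open whether Theorem 3 can be achieved in polynomial time, and how to share one budget efficiently among many people.
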